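\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A short proof of pointwise attractivity for an age-structured SIRD
model under observer-based output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the theorem of Sonveaux, Prieur, Besan\c{c}on and Winkin
on a vaccination law driven by a high-gain observer in an age-structured
Susceptible-Infected-Recovered-Deceased (SIRD) model. The proof given here
uses neither LaSalle's theorem nor the Lipschitz estimates of the original
one. First, monotonicity shows that the population tends to a disease-free
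state under every non-negative input. Then one differential inequality shows
that, for large gain, the estimate has the same limit. This second step
assumes that the nonlinearity of the observer is extended outside the physical
domain with at most linear growth in the distance to the disease-free set,
which is less than the original proof uses. Finally, asymptotic stability,
which means attractivity in the original paper, is shown to hold in the sense
of Lyapunov, under the same conditions, if and only if the basic reproduction
number is at most one.
\end{abstract}

\section{Introduction}

A vaccination campaign has to be run on incomplete information: deaths are
recorded, whereas the numbers of susceptible and infected people can only be
estimated. It is then natural to ask whether an age-dependent policy computed
from such estimates still brings the epidemic to an end.

Sonveaux, Prieur, Besan\c{c}on and Winkin \cite{SPBW} answer this question for
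an age-structured version of the model of \cite{KM}. They combine a
constrained linearizing feedback with a high-gain observer in the manner of
\cite{AK}. Their main result, \cite[Theorem 3]{SPBW}, states that the
disease-free set is asymptotically stable and pointwise attractive when the
gain is large. Its proof relies on the non-negativity of the feedback
(Theorem 2 there), on its Lipschitz continuity (Property 2 and the Appendix),
on the Lipschitz continuity of a rational nonlinearity whose denominator
vanishes at the equilibria (Lemma 2), and on LaSalle's theorem for the coupled
system. No other proof is known to the present author. The later work
\cite{SDFA} concerns a discrete-time predictive controller without observer.

Most of these steps disappear when the population is treated before the
observer. First, three of the four compartments are monotone whatever the
non-negative input, so the population converges however poor the estimate is.
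The only property of the feedback needed for this is its sign, which is read
off one identity. Then, since the state approaches a set on which the
nonlinearity vanishes, the true and the estimated nonlinearities need not be
compared. Each is bounded separately, and the triangle inequality takes the
place of the Lipschitz estimates.

The tools are classical. Monotone convergence is used in
\cite[Proposition 2]{SPBW}, after LaSalle's theorem, and extinction in
uncontrolled multi-group models is well known (see for instance
\cite{MMZB,MSW}). The scaled error and its quadratic Lyapunov function are
those of \cite{AK,SPBW}. Dominating a nonlinearity of linear growth by a high
gain is the idea of \cite{QL}, and the resulting error bound is of the
standard input-to-state type recalled in \cite[Proposition 1]{BPA}. The
contribution lies in the way they are combined, and all the estimates are
proved below.

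Two points in the statement of \cite[Theorem 3]{SPBW} need care. The estimate
may leave the domain on which the nonlinearity is defined, so an extension
must be chosen. Convergence of the estimate is proved here for all extensions
with linear growth, including the Lipschitz ones implicit in \cite{SPBW}.
Moreover, ``asymptotic stability'' is used in \cite{SPBW} for attractivity:
Lyapunov stability of the equilibria is set aside in Section III of that
paper, the term is applied to the attractivity statements of its
Propositions 2 and 4, and the proof of its Theorem 3 addresses convergence
only. In the sense of Lyapunov the statement is false in general, and the
exact range in which it holds is determined below.

Section \ref{sec:model} recalls the model and Section \ref{sec:dyn} proves
that its trajectories converge. Section \ref{sec:fb} deals with the sign of
the feedback. The main theorem is proved in Section \ref{sec:obs}. The
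Appendix, on which that proof does not depend, treats Lyapunov stability.

\section{Model Formulation}\label{sec:model}

For each class of age $k=1,\dots,n$, the numbers of susceptible, infected,
recovered and deceased individuals obey
\begin{equation}\label{sird}
\left\{
\begin{aligned}
\dot S_k&=-S_kF_k-p_k\theta_kS_k,\\
\dot I_k&=S_kF_k-\gamma_kI_k=:f_k,\\
\dot R_k&=\gamma_{R_k}I_k+p_k\theta_kS_k,\\
\dot D_k&=\gamma_{D_k}I_k,
\end{aligned}
\right.
\qquad F_k=\lambda\sum_{j=1}^nC_{kj}I_j,
\end{equation}
where $C_{kj}=M_{kj}/N_j$ and $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$. The input
$\theta_k$ is the immunization rate. The parameters are the class sizes
$N_k>0$, the contact rates $M_{kj}\ge0$, the probabilities $\lambda\in[0,1]$
and $p_k\in(0,1]$, the recovery rates $\gamma_{R_k}\ge0$ and the death rates
$\gamma_{D_k}>0$. Positivity of the death rates is also needed in \cite{SPBW},
to define the observer. Since $N_k$ is the size of class $k$, the state
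$x=(S,I,R,D)$ starts in
\[
\Sigma=\{x\in[0,\infty)^{4n}:\ S_k+I_k+R_k+D_k=N_k,\ k=1,\dots,n\}.
\]
Throughout, $\Gamma=\max_k\gamma_k$, $m_k=\sum_jM_{kj}$, and $\Q$ is the box
of all $(S,I,D)$ with $0\le S_k,I_k,D_k\le N_k$. The Euclidean norm is
$|\cdot|$, the induced matrix norm is $\|\cdot\|$, and inequalities between
vectors are componentwise.

\section{Dynamical Analysis}\label{sec:dyn}

As in \cite{SPBW}, a set is \emph{pointwise attractive} when each trajectory
has a limit belonging to it. The following result allows an arbitrary input
signal, so it will apply directly to the input produced by the observer.

\begin{proposition}\label{prop:plant}
Let $\theta\ge0$ be measurable and locally bounded, and let $x(0)\in\Sigma$.
Then the solution of \eqref{sird} stays in $\Sigma$ for all $t\ge0$ and
converges to a point with $I=0$.
\end{proposition}

\begin{proof}
The first equation gives
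\begin{equation}\label{Sexp}
S_k(t)=S_k(0)\exp\Big(-\int_0^t(F_k+p_k\theta_k)\,ds\Big)\ge0 .
\end{equation}
Hence $e^{\Gamma t}I(t)$ solves a linear system whose matrix has non-negative
entries, and $I\ge0$. So $S_k$ is non-increasing, while $R_k$ and $D_k$ are
non-decreasing. The four compartments have constant sum, so the solution stays
in the compact set $\Sigma$ and is global. The bounded monotone functions
$S_k,R_k,D_k$ converge, and therefore so does $I_k=N_k-S_k-R_k-D_k$. Its limit
is $0$, since $D_k$ would otherwise be unbounded.
\end{proof}

\section{Non-negative bounded state feedback}\label{sec:fb}

This section recalls the control law of \cite{SPBW} and determines its sign.
Along \eqref{sird},
\begin{equation}\label{fdot}
\dot f_k=b_k-p_k\theta_kS_kF_k,\qquad
b_k:=\lambda S_k\sum_{j=1}^nC_{kj}f_j-S_kF_k^2-\gamma_kf_k .
\end{equation}
The tuning parameters of \cite{SPBW} satisfy
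\begin{equation}\label{alpha}
\alpha_1^k>\gamma_k(\Gamma+m_k),\qquad \alpha_2^k=\gamma_k+\Gamma+m_k .
\end{equation}
Given thresholds $\tilde S_k,\tilde I_k>0$ and a bound $\theta_{sup}>0$, the
constrained law is defined on $\Q$ by
\begin{equation}\label{law}
\theta_{sat_k}(S,I)=q_k\,\min\Big\{\theta_{sup},\
\frac{b_k+\alpha_2^kf_k+\alpha_1^kI_k}{p_kS_kF_k}\Big\}
\end{equation}
if $S_k\ge\tilde S_k$, $I_k\ge\tilde I_k$ and $F_k>0$, and by
$\theta_{sat_k}=0$ otherwise. (The condition $F_k>0$ is automatic when
$M_{kk}>0$.) The factor $q_k=q_k(S_k,I_k)\in[0,1]$ is an arctangent cut-off
whose formula plays no role here. Set $\U=[0,\theta_{sup}]^n$.

\begin{lemma}\label{lem:sign}
Under \eqref{alpha}, the law $\theta_{sat}$ takes its values in $\U$.
\end{lemma}

\begin{proof}
By \eqref{fdot} and \eqref{alpha}, the numerator in \eqref{law} equals
\[
\lambda S_k\sum_{j=1}^nC_{kj}(f_j+\Gamma I_j)+S_kF_k(m_k-F_k)
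+\big(\alpha_1^k-\gamma_k(\Gamma+m_k)\big)I_k .
\]
Each term is non-negative on $\Q$, where $f_j\ge-\Gamma I_j$ and
$0\le F_k\le\lambda m_k\le m_k$.
\end{proof}

\section{Observer-based output feedback}\label{sec:obs}

\subsection{Closed-loop system}

The measured output is $y=D$. In the variables
\begin{equation}\label{zvar}
z_{1k}=D_k,\qquad z_{2k}=\gamma_{D_k}I_k,\qquad z_{3k}=\gamma_{D_k}f_k,
\end{equation}
equations \eqref{sird} and \eqref{fdot} give
\begin{equation}\label{zsys}
\dot z=Az+B\psi(S,I,\theta),\qquad y=Hz,\qquad
\psi_k(S,I,\theta):=\gamma_{D_k}(b_k-p_k\theta_kS_kF_k),
\end{equation}
where $A$, $B$, $H$ are block diagonal with $n$ blocks
\[
\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
\begin{pmatrix}1&0&0\end{pmatrix}.
\]
The state space $\Z$ of \cite{SPBW} is the image of $\Q$ under \eqref{zvar}.
The disease-free set and the distance to it are
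\[
Z^\star=\{z\in\Z:\ z_{2k}=z_{3k}=0,\ k=1,\dots,n\},\qquad
d(z)=\operatorname{dist}(z,Z^\star).
\]
A point $z\in\Z$ determines $D$ and $I=I(z)$. Where $F_k>0$, it also
determines $S_k(z)=(z_{3k}+\gamma_kz_{2k})/(\gamma_{D_k}F_k)$. Put $S_k(z)=0$
where $F_k=0$. This selects a preimage of $z$ in $\Q$, and the nonlinearity
and the feedback of \cite{SPBW} are\footnote{In the formula for $\phi$ printed
in \cite{SPBW}, the term $S_kF_k^2$ has a plus sign, whereas differentiation
gives the minus sign of \eqref{fdot}. The proofs of Lemma \ref{lem:growth} and
Theorem \ref{thm:main} are unchanged if the observer uses the printed sign.}
\[
\phi(z,U)=\psi(S(z),I(z),U),\qquad u(z)=\theta_{sat}(S(z),I(z))
\qquad(z\in\Z,\ U\in\U),
\]
with $u=0$ outside $\Z$. The closed loop consists of \eqref{sird} and
\begin{equation}\label{obs}
\dot{\hat z}=A\hat z+Bv+G(y-H\hat z),\qquad
(\theta,v)=\big(u(\hat z),\ \phi(\hat z,u(\hat z))\big).
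\end{equation}
Here $G$ is block diagonal with blocks
$(\beta_1^k/\epsilon,\ \beta_2^k/\epsilon^2,\ \beta_3^k/\epsilon^3)^T$, and
each polynomial $s^3+\beta_1^ks^2+\beta_2^ks+\beta_3^k$ is Hurwitz. Let $A_0$
be the value of $A-GH$ at $\epsilon=1$. This matrix is Hurwitz, so
$PA_0+A_0^TP=-\mathrm{Id}$ has a symmetric positive definite solution $P$.

The only estimate needed on the nonlinearity is the following one.

\begin{lemma}\label{lem:growth}
There is $c>0$ such that $|\psi(S,I,U)|\le c\,d(z)$ for all $U\in\U$ and all
$(S,I,D)\in\Q$, where $z$ is given by \eqref{zvar}. In particular,
$|\phi(z,U)|\le c\,d(z)$ on $\Z\times\U$.
\end{lemma}

\begin{proof}
The map $\psi$ is polynomial and vanishes for $I=0$, so $|\psi|$ is at most a
constant times $|I|$ on the compact set $\Q\times\U$. Moreover,
$d(z)\ge(\min_k\gamma_{D_k})|I|$ by \eqref{zvar}.
\end{proof}

Two conventions complete the definition of the closed loop.

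\emph{Extension of $\phi$.} The estimate can leave $\Z$, and the rational
formula for $\phi$ has poles outside $\Z$. Call an extension of $\phi$
\emph{admissible} if, possibly after increasing $c$,
\begin{equation}\label{adm}
|\phi(z,U)|\le c\,d(z)\qquad\text{for all }z\in\R^{3n},\ U\in\U .
\end{equation}
The extension by zero is admissible by Lemma \ref{lem:growth}. So is any
Lipschitz extension, because $\phi$ vanishes on $Z^\star\times\U$. The proof
in \cite{SPBW} applies a Lipschitz inequality for $\phi$ between a point of
$\Z$ and an arbitrary estimate. Condition \eqref{adm} is the special case in
which the first point lies in $Z^\star$.

\emph{Solutions.} The law $u$ may jump on the boundary of $\Z$. Solutions are
therefore taken in the sense of Krasovskii, which includes all classical,
Carath\'eodory and Filippov solutions. They are locally absolutely continuous,
and for almost every $t$ the pair $(\theta,v)$ may be any element of
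\[
\bigcap_{\delta>0}\overline{\mathrm{co}}\,
\big\{(u(\zeta),\phi(\zeta,u(\zeta))):\ |\zeta-\hat z(t)|<\delta\big\}.
\]
Closed convex bounds survive this operation. Thus $\theta\in\U$ by Lemma
\ref{lem:sign}, and $|v|\le c\,d(\hat z)$ under \eqref{adm}. The input can be
taken measurable, since $\dot S_k$ determines $\theta_k$ where $S_k\ne0$, and
$\theta_k$ has no effect elsewhere. Under \eqref{adm}, the closed loop is an
upper semicontinuous differential inclusion with nonempty compact convex
values. Such an inclusion has a solution from every initial point, and each
maximal solution is either unbounded or defined for all $t\ge0$
\cite[\S7]{Fil}.

\subsection{Main result}

The next theorem contains \cite[Theorem 3]{SPBW}, together with the
convergence of the estimate asserted in its proof.

\begin{theorem}\label{thm:main}
Consider the closed loop \eqref{sird}, \eqref{obs}, with the tuning
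\eqref{alpha}, $x(0)\in\Sigma$ and $\hat z(0)\in\R^{3n}$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and every extension of $\phi$, along each
solution defined on $[0,\infty)$, the state $z(t)$ converges to a point
$z^\star\in Z^\star$.
\item[(b)] If the extension is admissible and
\[
0<\epsilon\le\epsilon^\star:=\frac{1}{1+4c\|P\|},
\]
then every maximal solution is defined on $[0,\infty)$, and $\hat z(t)$
converges to $z^\star$ as well.
\end{enumerate}
In particular, under the conditions of (b), $Z^\star$ is pointwise attractive,
and hence asymptotically stable in the sense of \cite{SPBW}.
\end{theorem}

\begin{proof}
Since $\theta(t)\in\U$, Proposition \ref{prop:plant} gives (a). It also shows
that $x(t)\in\Sigma$ as long as the solution exists.

For (b), set $\eta_{ik}=\epsilon^{i-3}(z_{ik}-\hat z_{ik})$. Subtracting
\eqref{obs} from \eqref{zsys} gives
\[
\dot\eta=\epsilon^{-1}A_0\eta+B(\psi-v).
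\]
As $\epsilon\le1$, we have $|z-\hat z|\le|\eta|$. Hence, by Lemma
\ref{lem:growth} and \eqref{adm},
\[
|\psi-v|\le c\,d(z)+c\,d(\hat z)\le c|\eta|+2c\,d(z).
\]
With $V=\eta^TP\eta$ and $a=c\|P\|$, it follows that, almost everywhere,
\begin{align*}
\dot V&\le-\epsilon^{-1}|\eta|^2+2a|\eta|^2+4a|\eta|\,d(z)\\
&\le-(\epsilon^{-1}-4a)|\eta|^2+2a\,d(z)^2
\ \le\ -V/\|P\|+2a\,d(z)^2 .
\end{align*}
Therefore
\begin{equation}\label{iss}
V(t)\le e^{-t/\|P\|}V(0)+2a\int_0^te^{-(t-s)/\|P\|}\,d(z(s))^2\,ds .
\end{equation}
Since $z$ is bounded, so are $\eta$ and $\hat z$, and the solution is defined
on $[0,\infty)$. By (a), $d(z(t))\to0$, so \eqref{iss} gives $V(t)\to0$. Thus
$\hat z(t)\to z^\star$.
\end{proof}

\begin{remark}
The same proof applies if $\dot z=Az+B\phi(z,\theta)$ is viewed as a system on
$\Z$, without reference to \eqref{sird}. Along a solution in $\Z$, both
$z_{1k}$ and $z_{2k}+\gamma_kz_{1k}$ are bounded and non-decreasing. So
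$z_{2k}=\dot z_{1k}$ converges, necessarily to $0$, and $z_{3k}\to0$ by
\eqref{zvar}.
\end{remark}

It remains to examine stability in the sense of Lyapunov. Let $\mathcal R_0$
be the basic reproduction number \cite{DHM}, that is, the spectral radius of
the matrix $K$ with entries $K_{kj}=\lambda N_kC_{kj}/\gamma_j$. Set
$\Delta(t)=d(z(t))+|\hat z(t)-z(t)|$.

\begin{proposition}\label{prop:lyap}
Consider the closed loop of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\mathcal R_0\le1$ and the conditions of Theorem
\ref{thm:main}(b) hold, then for every $r>0$ there is $\delta>0$ such that
$\Delta(0)\le\delta$ implies $\Delta(t)\le r$ for all $t\ge0$.
\item[(b)] If $\mathcal R_0>1$, there is $r>0$ such that, for every
$\epsilon>0$, some solutions with arbitrarily small $\Delta(0)$ reach
$d(z)\ge r$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Case (b) occurs, for instance, for $n=1$,
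$\lambda=1/2$, $M_{11}=1$ and $\gamma_1=1/4$, where $\mathcal R_0=2$. Its cause
is that the law \eqref{law} stays off until a threshold $\tilde I_k$ is
reached, so it cannot stop an outbreak from starting.

\section{Conclusion and perspectives}

The convergence theorem of \cite{SPBW} follows from the monotonicity of three
compartments, one identity for the feedback and one differential inequality
for the observer. For admissible extensions and large gain, it can be
strengthened to Lyapunov stability exactly when $\mathcal R_0\le1$.

The proof of Theorem \ref{thm:main} applies to any feedback with values in
$\U$, so discontinuous policies can be used without a new analysis. On the
other hand, \eqref{iss} ties the decay of the error to that of the epidemic,
and a faster rate would require finer information on $\phi$. Models with loss
of immunity would also need another argument, since $S_k$ and $R_k$ are then
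no longer monotone.

\appendix[Stability in the sense of Lyapunov]

The proof of Proposition \ref{prop:lyap} uses the classical final size
relation (see \cite{And,MSW}), which vaccination turns into an inequality.
Related threshold results for the individual equilibria of uncontrolled
irreducible models can be found in \cite{MMZB,ACCF}.

Set
\[
X_k(t)=\gamma_k\int_0^tI_k\,ds,\qquad
T_k(X)=N_k\big(1-e^{-(KX)_k/N_k}\big).
\]
Then $\int_0^tF_k\,ds=(KX(t))_k/N_k$. Integrating
$\dot I_k+\gamma_kI_k=S_kF_k$ and using \eqref{Sexp} gives
\begin{equation}\label{size}
I_k(t)+X_k(t)\le I_k(0)+\frac{S_k(0)}{N_k}\,T_k(X(t)),
\end{equation}
with equality if $\theta=0$. The right-hand side is at most $N_k$, so $X(t)$
increases to a limit $X^\infty$ with $X_k^\infty\le N_k$.

\begin{proof}[Proof of Proposition \ref{prop:lyap}(a)]
Take a sequence of maximal solutions with $\Delta(0)\to0$, so that $I(0)\to0$.
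By \eqref{size}, any accumulation point $Y\ge0$ of the vectors $X^\infty$
satisfies $Y\le T(Y)$. Since $1-e^{-s}<s$ for $s>0$, this gives $Y_k<(KY)_k$
whenever $Y_k>0$. If $Y\ne0$, then $KY\ge\sigma Y$ for some $\sigma>1$. Hence
$K^jY\ge\sigma^jY$ for all $j$, which contradicts $\mathcal R_0\le1$.

Thus $X^\infty\to0$ along the sequence. By \eqref{size},
$I(t)\le I(0)+T(X^\infty)$, so $\sup_t|I(t)|\to0$. By \eqref{zvar},
$\sup_td(z(t))\to0$. As $\epsilon$ is fixed, $V(0)\to0$, and \eqref{iss} gives
$\sup_t|\hat z(t)-z(t)|\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lyap}(b)]
Write $\rho=\mathcal R_0$. The spectral radius of a non-negative matrix is an
eigenvalue with a non-negative eigenvector \cite[Theorem 8.3.1]{HJ}. So there
is $\ell\ge0$ with $\ell^TK=\rho\ell^T$ and $\sum_k\ell_k=1$. Let
$\mu=\min\{\ell_kN_k:\ell_k>0\}$.

For small $\delta>0$, consider the solution of \eqref{sird} with $\theta=0$,
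$I_k(0)=\delta N_k$ and $S_k(0)=(1-\delta)N_k$. Equality in \eqref{size} and
$T_k\le N_k$ give $I+X\ge T(X)$. Put $w=\ell^TX$. Since $1-e^{-s}\ge s-s^2/2$
for $s\ge0$,
\begin{equation}\label{parab}
\ell^TI\ \ge\ (\rho-1)w-\sum_{k:\,\ell_k>0}
\frac{\big(\ell_k(KX)_k\big)^2}{2\ell_kN_k}
\ \ge\ (\rho-1)w-\frac{\rho^2w^2}{2\mu}.
\end{equation}
The function $w$ increases from $0$ to a finite positive limit, and $I\to0$ by
Proposition \ref{prop:plant}. By \eqref{parab}, this limit is at least $2w_0$,
where $w_0=\mu(\rho-1)/\rho^2$. So $w=w_0$ at some time, and then
$\ell^TI\ge(\rho-1)w_0/2$. Consequently $\max_kI_k$ reaches the level
\[
r_0=\min\{(\rho-1)w_0/2,\ \tilde I_1,\dots,\tilde I_n\},
\]
which does not depend on $\delta$.

Before this first happens, $u(z(t))=0$. Moreover, $\phi(z,0)=\psi(S,I,0)$
along the trajectory. Indeed, all the $I_j$ are positive, so either $F_k>0$
and $S_k(z)=S_k$, or row $k$ of $C$ vanishes and $\psi$ does not depend on
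$S_k$. Hence this trajectory, with $\hat z=z$, solves the closed loop up to
that time, for every $\epsilon>0$. It reaches
$d(z)\ge r:=r_0\min_k\gamma_{D_k}$, whereas $\Delta(0)\to0$ as $\delta\to0$.
\end{proof}

\end{document}
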